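# Well-Conditioned Corners of Piecewise Lexicographic Programs and a Stable Fundamental Theorem of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fundamental theorem of Linear Programming (LP) and its lexicographic extension guarantee an optimal corner, but the basis of that corner may be arbitrarily close to singular. We prove that a tolerance removes this defect for every real constraint matrix. With $m$ equations, and variables confined to intervals of length at most 1, every feasible point is within $\epsilon$ of an average of exact basic solutions. These solutions have mean bound violation at most $\epsilon$ and tableau entries of size $O(m^2\epsilon^{-1}\log(2m/\epsilon))$. The dependence on $\epsilon$ is optimal up to the logarithm. It follows that a feasible LP with such bounds has a nearly feasible, nearly optimal basic solution with a polynomially bounded tableau. For $p\ge2$ piecewise linear lexicographic objectives, the same holds under the analogous boundedness assumption if $p-2$ nonbasic variables may lie off their breakpoints, and $p-2$ cannot be reduced. If a quasi-polynomial tableau bound is acceptable, the basic solutions can be sampled in polylogarithmic parallel arithmetic time.

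**Key words:** Linear Programming, Lexicographic Optimization, Basic Solutions, Condition Numbers, Parallel Algorithms

## 1 Introduction

A basic solution is computed by inverting a basis, so it is only as useful as that basis is well conditioned. Let $A\in\mathbb R^{m\times n}$ have full row rank. A *basis* is a set $B$ of $m$ column indices for which $A_B$ is invertible, and its *tableau* is $A_B^{-1}A$. We measure a basis by

$$\kappa(B)=\max_{i,j}\left|(A_B^{-1}A)_{ij}\right| .$$

This number bounds the rate at which a basic variable responds to a nonbasic one, and row operations do not change it. Because $A_B^{-1}=(A_B^{-1}A)A^+$, the usual condition number of $A_B$ is at most $\sqrt{mn}\,\kappa(B)$ times that of $A$.

Brown, Gedlaman, and Martinez [1] extend the fundamental theorem of LP to the General Linear Piecewise Lexicographic Programming (GLPwLgP) problem

$$\min\{(D_1(x),\ldots,D_p(x))^T: Ax=b\},\qquad D_i(x)=\sum_{j=1}^n d_{(i,j)}(x_j).$$

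The minimum is lexicographic, and each $d_{(i,j)}$ is a *three-piece linear function*

$$d(x|h^-,h^+,c^-,c^+)=c^-\max\{h^--x,0\}+c^+\max\{x-h^+,0\}.$$

Let $H_j$ be the set of finite breakpoints of the functions of $x_j$. A component is *cornered* when $x_j\in H_j$. A feasible point is a *corner* when the columns of its remaining components are linearly independent. The result of [1] is that a solvable problem has an optimal corner.

Neither that result nor the classical one controls $\kappa(B)$. For example, let $0<a<1$ and consider

$$\min\{|x|+d(y|-\tfrac12,\tfrac12,1,1): x+ay=0\}.\tag{1}$$

The only solution is the origin. Its basis consists of the column of $y$, and it has $\kappa=1/a$. If we instead corner $y$ at $\pm\frac12$, then $\kappa=1$ and the objective rises by only $a/2$. We ask whether such a trade is always available.

We answer this question in three steps, assuming that the variables lie in intervals of length at most 1. First, every feasible point is nearly an average of nearly feasible corners whose $\kappa$ is bounded in terms of $m$ and the tolerance alone (Theorem 1). Second, a single corner of this kind is nearly optimal for one or two objectives, which includes LP. With three or more objectives this fails, and we determine how many variables must be left uncornered (Theorems 2 and 3). Third, the variables need not be cornered one at a time (Theorem 4). In each result, $A$, $b$, and the breakpoints are left unchanged.

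Several lines of earlier work are related. Knuth [2] observes that a basis of maximum determinant has $\kappa=1$, and he finds good bases by exchanges that increase the determinant. We use his exchange argument, but his basis need not be anywhere near feasible. The maximum of $\kappa(B)$ over all bases is the circuit imbalance [3], which (1) shows to be unbounded.

The ratio tests of Harris [4] and of Gill, Murray, Saunders, and Wright [5] accept small violations in order to avoid small pivots, and we borrow this idea. However, large pivots alone do not make a basis well conditioned, and returning a violated variable to its bound can magnify the other violations. Perturbation analyses such as [6, 7] describe the basic solutions of a changed problem. Undoing a perturbation of size $\sigma$ in the bounds can move such a solution by $\sigma\kappa(B)$, which is not small when $\kappa(B)$ is of order $1/\sigma$. We know of no earlier polynomial bound for unperturbed basic solutions that holds for every $A$.

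The standard methods for turning an optimal solution into a basic one [8, 9, 10] are sequential. Rothberg [11] discusses both their limited parallelism and their typical failure, which is to end at a substantially infeasible basis. The mean-zero steps that we use are familiar from balanced sampling [12] and discrepancy theory [13], and Section 4 uses weights like those of the John walk [14].

A set used as a subscript selects components of a vector or columns of a matrix. An unmarked norm is Euclidean, $e_j$ is the $j$th unit vector, and $E$ denotes expectation. All of our random variables take finitely many values.

## 2 Corners and a Stable Analog of the Fundamental Theorem

In this section we set the objectives aside and work with a box

$$Q=\prod_{j=1}^n[l_j,u_j],\qquad 0\le u_j-l_j\le1 .$$

We allow $l_j=u_j$. The total amount by which $x$ violates the box is the separable piecewise function

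$$\phi(x)=\sum_{j=1}^n d(x_j|l_j,u_j,1,1),$$

and $\phi_G$ denotes the same sum over $j\in G$.

**Definition 1 (Corner of a Box)** *A pair $(x,B)$ is a* corner of $Q$ *if $Ax=b$, $B$ is a basis, and $x_j\in\{l_j,u_j\}$ for every $j\notin B$.*

The basic components of a corner may lie outside their intervals. The nonbasic components must be exactly at endpoints.

The usual way to corner a variable is to move along a null vector until some component reaches an endpoint. We change this rule in three ways. Components that move slowly are not allowed to stop the move. The other components stop it at an endpoint whether they approach from inside or from outside. Finally, when both directions offer a stopping point, we choose between them so that the step has mean zero. The next lemma shows that old violations are then hardly magnified on average.

**Lemma 1** *Let $x\in\mathbb R^n$ and $0<\tau\le1$. Let $q$ have at most $m+1$ nonzero components, with $\|q\|_\infty=1$, and set $G=\{i:|q_i|\ge\tau\}$. There is a random point $x'=x+tq$, taking at most two values, such that*

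(i) *$x'_i\in\{l_i,u_i\}$ for some $i\in G$, and*

(ii) $\|Ex'-x\|_1+E\phi(x')\le\phi(x)+2m\tau(1+\phi(x))$.

**Proof:** Let $Z$ be the finite set of values of $t$ for which (i) holds, and let $t_0=\min\{|t|:t\in Z\}$. A component with $|q_i|=1$ is within $1+\phi(x)$ of one of its endpoints, so $t_0\le1+\phi(x)$. The components of $q$ outside $G$ have absolute sum at most $m\tau$. Hence

$$\phi(x')-\phi(x)\le\phi_G(x')-\phi_G(x)+m\tau|t|.\tag{2}$$

If $0\in Z$, we take $t=0$. Two cases remain.

Suppose that $Z$ has elements of both signs, and let $t_-<0<t_+$ be those nearest zero. Choose $t\in\{t_-,t_+\}$ with $Et=0$. The function $\phi_G(x+tq)$ is affine on $[t_-,t_+]$, so $E\phi_G(x')=\phi_G(x)$. Also,

$$E|t|=\frac{2|t_-|t_+}{|t_-|+t_+}\le2t_0 .$$

Since $Ex'=x$, statement (ii) follows from (2).

Suppose instead that all elements of $Z$ have the same sign, and let $t$ be the one nearest zero. For each $i\in G$, both endpoints lie ahead of $x_i$ in the direction of motion. Thus $x_i$ is outside its interval and moves toward it throughout the step, and $\phi_G$ falls by exactly $t_0\|q_G\|_1$. On the other hand,

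$$\|x'-x\|_1\le t_0\|q_G\|_1+m\tau t_0 .$$

Adding this inequality to (2) proves (ii). ■

For $0<\eta\le1$, let $K(m,\eta)$ be the least integer $K\ge2$ such that

$$\frac{8m^2\log_2K}{K}\le\eta .$$

Then $K(m,\eta)=O(m^2\eta^{-1}\log(2m/\eta))$.

**Theorem 1** *Let $x^0\in Q$ satisfy $Ax^0=b$, and let $0<\eta\le1$. There is a random corner $(\hat x,B)$ of $Q$ such that $\kappa(B)\le K(m,\eta)$ in every outcome, and*

$$\|E\hat x-x^0\|_1+E\phi(\hat x)\le\eta .\tag{3}$$

**Proof:** Write $K=K(m,\eta)$ and $\tau=2/K$. The point $x^0$ is a convex combination of vertices of the polytope $\{x\in Q:Ax=b\}$. We begin at a random vertex $x$ with mean $x^0$. At most $m$ of its components are not at endpoints.

We do not use the basis of this vertex. Instead, we begin with a basis $B$ that maximizes $|\det A_B|$. Call $j$ *loose* if $j\notin B$ and $x_j\notin\{l_j,u_j\}$. Initially there are at most $m$ loose indices.

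A *move* on an index $j\notin B$ is defined as follows. Set

$$\mu_j=\max\{1,\|A_B^{-1}A_j\|_\infty\},\qquad q_j=\frac1{\mu_j},\qquad q_B=-\frac{A_B^{-1}A_j}{\mu_j},$$

and let the other components of $q$ be zero. Then $Aq=0$ and $\|q\|_\infty=1$. Replace $x$ by the point of Lemma 1, and let $i$ be an index given by statement (i). If $i=j$, the basis is unchanged. Otherwise, $j$ replaces $i$ in the basis. By Cramer's rule, this exchange multiplies $|\det A_B|$ by

$$\mu_j|q_i|\ge\mu_j\tau .\tag{4}$$

After a move $j$ is not loose, and no new loose index has appeared.

First we move on loose indices until none is left. This takes at most $m$ moves, and by (4) the determinant is then at least $\tau^m$ times its maximum. From this point on, $(x,B)$ is a corner.

Next, as long as some $j\notin B$ has $\mu_j>K$, we move on such a $j$. Here $|q_j|<\tau$, so $j\notin G$ and an exchange takes place. By (4) the determinant more than doubles. It cannot exceed its maximum, so there are at most $m\log_2(1/\tau)$ of these moves. The process therefore ends at a corner with $\kappa(B)\le K$, after at most

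$$m+m\log_2(1/\tau)=m\log_2K$$

moves in all.

It remains to prove (3). Let $x^{(s)}$ be the point after $s$ moves, with the point held fixed once the process ends, and put

$$a_s=\|Ex^{(s)}-x^0\|_1+E\phi(x^{(s)}).$$

We have $a_0=0$. Applying Lemma 1(ii) conditionally on the first $s$ moves and using the triangle inequality gives

$$1+a_{s+1}\le(1+2m\tau)(1+a_s).$$

Hence the final value is at most

$$\exp\left(\frac{4m^2\log_2K}{K}\right)-1\le e^{\eta/2}-1\le\eta .\qquad■$$

The dependence on $\eta$ is best possible apart from the logarithm. In (1), take $Q=\{0\}\times[-\frac12,\frac12]$ and $a=3\eta<1$. Every corner has either $\phi=3\eta/2$ or $\kappa=1/(3\eta)$, so (3) forces the use of the second kind.

The proof is constructive except for the choice of a maximum determinant. Greedy column selection comes within a factor $m!$ of the maximum [15]. Starting from that basis adds at most $\log_2m!\le m\log_2K$ moves, and (3) then holds with $2\eta$ in place of $\eta$.

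Theorem 1 is also a stable form of Carathéodory's theorem, as the following application shows. Suppose that the rows of $A$ list the values of $m$ independent functions at $n$ points, and that their span contains the constants. Let $w$ be a probability vector on the points, and let $0<\epsilon<1$. Apply the theorem to $x^0=w/2$, $Q=[0,1]^n$, and $\eta=\epsilon/2$, and take an outcome with $\phi(\hat x)\le\epsilon/2$. The components of $\hat x$ sum to $\frac12$, so none equals 1. Thus $2\hat x$ is an exact quadrature rule on $m$ nodes with negative mass at most $\epsilon$. The Lagrange functions of these nodes are the rows of the tableau, so they are bounded by $K(m,\epsilon/2)$, however large $n$ is.

## 3 Connection with Lexicographic and Linear Programming

In this section we restore the objectives and look for one outcome of Theorem 1 that serves all of them. Convexity is not needed. We assume that each $H_j$ is a finite set, and that each $d_{(i,j)}$ is continuous and piecewise linear with its breakpoints in $H_j$. We also assume the following, where $x^0$ is a lexicographically optimal solution.

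(A1) Every slope of every $d_{(i,j)}$ is at most 1 in absolute value.

(A2) Each $x^0_j$ either belongs to $H_j$ or lies between two points of $H_j$ that are at most 1 apart.

The constants 1 only fix the units in which the tolerance is measured. The real restriction is that no component of $x^0$ lies beyond all the points of its $H_j$.

**Theorem 2** *Assume (A1) and (A2), and let $0<\epsilon\le1$. There are a point $\hat x$ with $A\hat x=b$ and a basis $B$ such that*

(i) *$D_i(\hat x)\le D_i(x^0)+\epsilon$ for $i=1,\ldots,p$,*

(ii) *at most $\max\{p-2,0\}$ components outside $B$ are not cornered, and*

(iii) *$\kappa(B)\le K(m,\epsilon/2)$ if $p=1$, while $\kappa(B)\le(p-1)\,K\!\left(m+p-2,\dfrac{\epsilon^2}{16n}\right)$ if $p\ge2$.*

*In particular, $\hat x$ is a corner when $p\le2$.*

**Proof:** Define $Q$ by

$$l_j=\max\{h\in H_j:h\le x^0_j\},\qquad u_j=\min\{h\in H_j:h\ge x^0_j\}.$$

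Let $g^i_j$ be the slope of $d_{(i,j)}$ on $[l_j,u_j]$, with $g^i_j=0$ if $l_j=u_j$. Write $\Delta_i(x)=D_i(x)-D_i(x^0)$. By (A1),

$$\Delta_i(x)\le(g^i)^T(x-x^0)+2\phi(x).\tag{5}$$

Any random point that satisfies (3) therefore has $E\Delta_i(\hat x)\le2\eta$ for every $i$. Taking $\eta=\epsilon/2$ settles the case $p=1$.

Now let $p\ge2$ and $\eta=\epsilon^2/(16n)$. Let $C$ have rows $(g^3)^T,\ldots,(g^p)^T$. We apply Theorem 1 to the system

$$\begin{bmatrix}A&0\\ C&-I\end{bmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ Cx^0\end{pmatrix},$$

with the box $Q\times\{0\}$ and the starting point $(x^0,0)$. We obtain a random corner $((\hat x,\hat y),B')$, whose violation is $\phi'=\phi(\hat x)+\|\hat y\|_1$. We treat the objectives in three groups.

Since $x^0$ minimizes $D_1$, we have $\Delta_1(\hat x)\ge0$. By Markov's inequality, $\Delta_1(\hat x)>\epsilon$ has probability at most $2\eta/\epsilon$.

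For $i\ge3$, inequality (5) and the added equations give $\Delta_i(\hat x)\le2\phi'$. So the probability that any of these exceeds $\epsilon$ is at most $2\eta/\epsilon$.

For the second objective, $|\Delta_2(\hat x)|\le\|\hat x-x^0\|_1\le n+\phi(\hat x)$. Thus $\Delta_2(\hat x)+n+\phi(\hat x)$ is nonnegative, and its mean is at most $n+3\eta$. Markov's inequality gives

$$\Pr[\Delta_2(\hat x)\le\epsilon]\ge\frac{\epsilon-3\eta}{n+\epsilon}\ge\frac{13\epsilon}{32n}.$$

Since $4\eta/\epsilon=8\epsilon/(32n)$, statement (i) holds with probability at least $5\epsilon/(32n)$. Fix an outcome in which it holds.

Let $S$ be the set of $x$-indices in $B'$. Every component of $\hat x$ outside $S$ is cornered, and $|S|\le m+p-2$. The first $m$ rows of the system show that each column of $A$ is a combination of the columns of $A_S$ with coefficients at most $\kappa(B')$ in absolute value. Choose $B\subseteq S$ to maximize $|\det A_B|$. By Cramer's rule, each of the at most $p-2$ columns in $S\setminus B$ is a combination of those in $B$ with coefficients at most 1 in absolute value. Hence $\kappa(B)\le(p-1)\kappa(B')$, which proves (ii) and (iii). ■

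As in [1], a linear program is the two-objective problem in which infeasibility is minimized first. Taking $D_1=\phi$, $D_2=c^Tx$, and $H_j=\{l_j,u_j\}$ gives the stable version of the fundamental theorem of LP.

**Corollary 1** *Suppose that $\min\{c^Tx:Ax=b,\ l\le x\le u\}$ is feasible with value $z^*$, that $u_j-l_j\le1$ and $|c_j|\le1$ for all $j$, and that $0<\epsilon\le1$. Then there is a basic solution $\hat x$, with every nonbasic variable exactly at a bound, such that*

$$\phi(\hat x)\le\epsilon,\qquad c^T\hat x\le z^*+\epsilon,\qquad \kappa(B)=O\!\left(m^2n\,\epsilon^{-2}\log(2n/\epsilon)\right).$$

The bounds on the variables cannot simply be omitted. The program $\min\{-y:x+ay=a,\ x,y\ge0\}$ has two bases. One has $\kappa=1/a$, and the other misses the optimal value by 1.

We now show that the uncornered components in Theorem 2 are unavoidable. In particular, no bound on $\kappa$ is possible for nearly optimal corners once there are three objectives.

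**Theorem 3** *Let $p\ge3$, $L\ge1$, and $0<\epsilon<1/(2(p-2))$. There is a GLPwLgP problem with $p$ objectives and $2(p-2)$ variables, satisfying (A1) and (A2), with the following property. If $\hat x$ satisfies statement (i) of Theorem 2 and $\kappa(B)\le L$, then at least $p-2$ components outside $B$ are not cornered.*

**Proof:** Put $r=p-2$, choose $0<a<1/L$, and impose $x_i+ay_i=0$ for $i=1,\ldots,r$. Let

$$D_1=\sum_{i=1}^r|x_i|+\sum_{i=1}^rd(y_i|-\tfrac12,\tfrac12,1,1).$$

Obtain $D_{1+i}$ from $D_1$ by replacing the term in $y_i$ with $\max\{y_i+\frac12,0\}$. Obtain $D_p$ by replacing every term in $y_i$ with $\max\{\frac12-y_i,0\}$. The origin is the only minimizer of $D_1$, so it is the optimal solution. The breakpoints of each $y_i$ are $\pm\frac12$.

Statement (i) for $D_{1+i}$ gives $\hat y_i\le\epsilon$, and for $D_p$ it gives $\sum_i\hat y_i\ge-\epsilon$. Hence $|\hat y_i|\le r\epsilon<\frac12$, and no $\hat y_i$ is cornered. A basis that contains the column of some $y_i$ has $\kappa=1/a>L$. Therefore all $r$ of these components lie outside $B$. ■

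## 4 Cornering Many Components at Once

The proof of Theorem 1 moves along one line at a time, as does the proof in [1]. In this section we show that polylogarithmically many rounds suffice if we accept a larger bound on $\kappa$. Our model is a parallel machine with exact real arithmetic, comparisons, square roots, and uniform random integers. Inverses, ranks, and orthogonal projections take polylogarithmic time on polynomially many processors in this model [16].

We return to the box $Q$ and the point $x^0$ of Section 2. For $0<\eta\le1$, set

$$\lambda=16\lceil\ln48n\rceil,\qquad P=\lceil2000\lambda\ln(2n/\eta)\rceil,\qquad\tau=\frac1{\lceil36n^2P/\eta\rceil},$$

$$\ell=\lceil\ln(1/\tau)\rceil,\qquad R=20\lambda\ell .$$

We use the following result on approximate John ellipsoids.

**Lemma 2 (See [17] for proof)** *Let $v_1,\ldots,v_N$ be nonzero vectors that span a space of dimension $k$, and let $0<\delta<1$. With $O(\delta^{-1}\log2N)$ successive matrix inversions, one can find weights $\omega_h\ge0$ with sum $k$ such that $M=\sum_h\omega_hv_hv_h^T$ is invertible on that space and $v_h^TM^{-1}v_h\le1+\delta$ for all $h$.*

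We always apply it with $\delta=1/(4\lambda)$.

The algorithm keeps a point $x$, initially $x^0$, and a set $F$ of permanently cornered indices, initially empty. It runs for $P$ phases. At the start of a phase, let

$$W=\{w:Aw=0,\ w_F=0\},\qquad k=\dim W,$$

and let $\Pi$ be the orthogonal projection onto $W$. The algorithm stops early if $k=0$ or $\phi(x)>\frac12$. Otherwise, let $J=\{j:\|\Pi e_j\|\ge\tau\}$. This set plays the part of $G$ in Lemma 1.

A *wall* $h$ consists of an index $j\in J$ and one of its endpoints, so there are at most $2n$ walls. Let $z_h$ be $x_j$ minus that endpoint, and when $z_h\ne0$ put $v_h=\Pi e_j/z_h$. A step $q\in W$ multiplies $z_h$ by $1+v_h^Tq$. Determinants and inverses below are taken on $W$. The vectors $v_h$ span $W$, because

$$\sum_{j\in J}\Pi e_j(\Pi e_j)^T\succeq(1-n\tau^2)I\succeq\tfrac12I\quad\text{on }W.\tag{6}$$

A phase has three steps.

1. Add $\tau\Pi g$ to $x$, where the $g_j$ are independent and uniform on $\{-1,-1+\tau,\ldots,1\}$. If some $|z_h|<\tau^4/2$, end the phase.

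2. Repeat the following $R$ times. Compute $\omega$ and $M$ by Lemma 2, draw independent random signs $\xi_h$, and let
$$q=\lambda^{-1/2}M^{-1}\sum_h\sqrt{\omega_h}\,\xi_hv_h .$$
Add $q$ to $x$ if $|v_h^Tq|\le\frac12$ for all $h$, and otherwise leave $x$ unchanged.

3. Compute $\omega$ and $M$ once more, and set $\pi_h=\omega_hv_h^T(M+\tau^{-3}I)^{-1}v_h$. Sample each wall independently with probability $\pi_h/4$. Keep a sampled wall if $v_h$ is at distance at least $\sqrt n/\tau$ from the span of the other sampled vectors. Add to $x$ the shortest $q\in W$ that has $v_h^Tq=-1$ for every kept wall, and put the indices of these walls in $F$.

Step 1 changes $x$ by at most $n\tau$ in the 1-norm, so Step 2 begins with $\phi(x)\le1$. During Step 2 no $z_h$ changes sign, and

$$|z_h|\ge2^{-R-1}\tau^4 .\tag{7}$$

The next lemma shows that Step 2 drives $x$ close to walls in many independent directions.

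**Lemma 3** *Let $r$ be the number of eigenvalues of the matrix $M$ in Step 3 that are at least $\tau^{-3}$. Given that the phase reaches Step 2, we have $Er\ge k/(40\lambda)$.*

**Proof:** Let $V(x)$ be the maximum of $\ln\det\sum_h\omega'_hv_hv_h^T$ over weights $\omega'\ge0$ with sum $k$. At the start of Step 2 every $|z_h|$ is at most 2. Equal weights and (6) then give $V\ge-k\ln16n$.

Consider one repetition, and write $\rho_h=v_h^TM^{-1}v_h$. If $M'$ comes from any other weights with sum $k$, then $\operatorname{tr}(M^{-1}M')\le k(1+\delta)$. The arithmetic-geometric mean inequality yields

$$V(x)\le\ln\det M+k\delta .\tag{8}$$

The quantity $v_h^Tq$ is a weighted sum of random signs with variance $\rho_h/\lambda\le2/\lambda$. By Hoeffding's inequality, the step is rejected with probability at most $4ne^{-\lambda/16}\le\frac1{12}$. Let $w_h=v_h^Tq$ if the step is accepted, and $w_h=0$ otherwise. The fourth moment of $v_h^Tq$ is at most $3(\rho_h/\lambda)^2$, so the Cauchy–Schwarz inequality gives $Ew_h^2\ge\rho_h/(2\lambda)$.

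By the Cauchy–Binet formula, $y\mapsto\ln\det\sum_he^{y_h}\omega_hv_hv_h^T$ is the logarithm of a sum of exponentials, and hence is convex. Its partial derivatives at zero are $\omega_h\rho_h$. The step replaces $v_h$ by $v_h/(1+w_h)$, so the new point $x'$ satisfies

$$V(x')\ge\ln\det M-2\sum_h\omega_h\rho_h\ln(1+w_h).$$

Since $w_h$ is symmetric, $E[-2\ln(1+w_h)]=E[-\ln(1-w_h^2)]\ge Ew_h^2$. Moreover, $\sum\omega_h=\sum\omega_h\rho_h=k$, which implies $\sum\omega_h\rho_h^2\ge k$. Together with (8), these facts show that

$$EV(x')\ge V(x)-k\delta+\frac k{2\lambda}=V(x)+\frac k{4\lambda}.$$

After $R$ repetitions, one more use of (8) gives

$$E\ln\det M\ge5k\ell-k\ln16n-k\delta\ge4k\ell .$$

By (7), every eigenvalue of $M$ is at most $n4^{R+1}\tau^{-8}\le e^{2R}$. Hence $\ln\det M\le3k\ell+2Rr$, and we conclude that $Er\ge k\ell/(2R)=k/(40\lambda)$. ■

**Lemma 4** *Given the point reached in Step 2, the expected number of walls kept in Step 3 is at least $3r/64$.*

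**Proof:** We may assume that $r\ge1$. Put

$$f_h=\sqrt{\omega_h}\,(M+\tau^{-3}I)^{-1/2}v_h .$$

Then $\|f_h\|^2=\pi_h$, $\sum f_hf_h^T\preceq I$, and $s=\sum\pi_h\ge r/2$.

Call $h$ *crowded* if the projection of $f_h$ on the span of the other sampled $f$'s has squared length greater than $\pi_h/2$. This event is independent of whether $h$ is sampled. The squared projections of all the $f_h$ on the span of the whole sample sum to at most the sample size, whose mean is $s/4$. Therefore

$$\sum_h\pi_h\Pr[h\text{ is crowded}]\le s/2 .$$

Call $h$ *light* if $\pi_h<\omega_h/(16n)$. The values $\pi_h$ of the light walls sum to at most $1/16\le s/8$.

Suppose that a sampled wall is neither crowded nor light. The map $(M+\tau^{-3}I)^{1/2}$ stretches all distances by at least $\tau^{-3/2}$. So the distance from $v_h$ to the span of the other sampled vectors is at least

$$\sqrt{\frac{\pi_h}{2\omega_h\tau^3}}\ge\sqrt{\frac1{32n\tau^3}}\ge\frac{\sqrt n}\tau ,$$

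and the wall is kept. The expected number kept is thus at least $\frac14(s-\frac s2-\frac s8)\ge3r/64$. ■

**Theorem 4** *Under the hypotheses of Theorem 1, the algorithm runs in time polynomial in $\log(2n/\eta)$ on polynomially many processors. Its output satisfies $A\hat x=b$ and (3). With probability at least $1-\eta$, the complement $B$ of $F$ is a basis, $(\hat x,B)$ is a corner of $Q$, and*

$$\kappa(B)\le\exp\!\left(O(\log^2(2n)\log^2(2n/\eta))\right).$$

**Proof:** The running time follows from the values of $P$ and $R$ and from Lemma 2. Every step lies in the null space of $A$, so $A\hat x=b$.

We first prove (3). Let $U$ have the kept vectors of one phase as its rows. These rows are independent, so there are at most $n$ of them. The distance condition says that each column of $U^+$ has length at most $\tau/\sqrt n$. Hence

$$\|U^+\|\le\tau ,\tag{9}$$

and Step 3 changes $x$ by at most $n\tau$ in the 1-norm.

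Steps 1 and 2 have mean zero. Step 2 crosses no wall, so it preserves the mean of $\phi_J$. Let $q$ be its total displacement. For $j\notin J$ we have $|q_j|\le\tau\|q\|$, and it follows that $\|q\|\le2\|q_J\|_1$. Also, $\|q_J\|_1$ is at most $n$ plus the values of $\phi_J$ before and after the step, so $E\|q_J\|_1\le n+2\le3n$. Step 2 therefore raises the mean of $\phi$ by at most $6n^2\tau$. Altogether, a phase adds at most $n\tau+6n^2\tau+2n\tau\le9n^2\tau$ to the left side of (3). The total over all phases is at most $\eta/4$.

Next we bound the probability of failure. For $j\in J$ we have $\Pi_{jj}\ge\tau^2$. As $g_j$ varies in Step 1, the values of $x_j$ are thus at least $\tau^4$ apart, and at most one of them is too close to a given wall. So a phase reaches Step 2 with probability at least $1-n\tau\ge\frac12$.

Each kept wall lowers $k$ by one. By Lemmas 3 and 4, a phase lowers $k$ by at least $k/(2000\lambda)$ in expectation. The probability of completing all $P$ phases with $k>0$ is at most

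$$n\left(1-\frac1{2000\lambda}\right)^P\le\frac\eta2 .$$

The probability of stopping with $\phi>\frac12$ is at most $\eta/2$ by Markov's inequality. In every other outcome $k=0$ and $|F|=n-m$. Then no nonzero null vector vanishes on $F$, so $B$ is a basis and $(\hat x,B)$ is a corner.

Finally, we bound $\kappa(B)$. Let $W_0\supseteq W_1\supseteq\cdots$ be the successive spaces, and let $\Gamma=2^{R+1}\tau^{-3}$. Let $C_s$ be the least nonnegative constant such that $\|w\|\le C_s\|w_F\|$ for all $w\in W_s$, where $F$ is the final set. The last of these constants is zero.

Write $w\in W_{s-1}$ as $w'+w''$, with $w'\in W_s$ and $w''$ orthogonal to $W_s$. With $U$ the matrix of phase $s$, we have $w''=U^+Uw$. The entries of $Uw$ have the form $w_j/z_h$ with $j\in F$. By (7) and (9), $\|w''\|\le\Gamma\|w_F\|$. It follows that

$$\|w'\|\le C_s\|w'_F\|\le C_s(1+\Gamma)\|w_F\| .$$

Thus $1+C_{s-1}\le(1+\Gamma)(1+C_s)$, and $C_0\le(1+\Gamma)^P$. For $j\in F$, the null vector that is 1 at $j$ and 0 on the rest of $F$ has $w_B=-A_B^{-1}A_j$. We conclude that $\kappa(B)\le(1+\Gamma)^P$, which is the stated bound. ■

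Theorem 4 can replace Theorem 1 in the proof of Corollary 1. The added probability of failure is $\eta\le2\epsilon/(32n)$, so one run succeeds with probability at least $3\epsilon/(32n)$. Given an optimal solution, $O(n/\epsilon)$ simultaneous runs therefore find an $\epsilon$-feasible, $\epsilon$-optimal basic solution with constant probability, in polylogarithmic time and with quasi-polynomial $\kappa$.

We have proved that, for variables in bounded intervals, a small tolerance always allows a nearly optimal corner with a polynomially bounded tableau when there are at most two objectives. For $p\ge3$ objectives, $p-2$ uncornered nonbasic components are sufficient and can be necessary. Three questions remain open here. We do not know whether the basis of Corollary 1 can also be made nearly dual feasible, whether its factor $\epsilon^{-2}$ can be lowered to $\epsilon^{-1}$, or whether the polynomial bound of Theorem 1 can be reached in polylogarithmic parallel time.
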